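# Ramp Storage as a Substitute for Demand Prediction in the Monotonic Cell Transmission Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study ramp metering in the monotonic Cell Transmission Model, with finite onramp storage and with onramps that cannot overload the mainline on their own. Non-predictive control is known to be optimal in this model if the constant bounds on the metering rates are dropped. We keep these bounds and ask how much additional ramp storage makes up for the lack of a forecast. The requirement is that, for every demand, the number of cars in the system exceeds that under clairvoyant control by at most a constant.

For $m$ onramps, the worst-case answer is a factor of exactly $m$, up to an additive term that does not depend on the storage. A coordinated, non-predictive policy attains this factor. With any smaller factor, there are freeways and demands for which clairvoyant control avoids congestion altogether while every non-predictive policy accumulates an unbounded queue. Exact forecasts over an arbitrarily long finite horizon cannot lower the factor below $m-1$. If the upper bounds on the metering rates are removed, the distributed best-effort controller meets the requirement once each ramp can also hold the storage of all ramps upstream, again up to an additive term. If these bounds are enforced, it can be unstable for every common ramp length.

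## 1 Introduction

Ramp metering holds cars on the onramps of a freeway in order to protect the flow on the mainline. A standard model for its analysis is the Cell Transmission Model (CTM) [1], often with the asymmetric merge of Gomes and Horowitz [2]. If the traffic demand is known in advance and the fundamental diagram is concave, the Total Time Spent (TTS) can be minimized by convex programming under suitable conditions [2, 3]. Receding horizon policies have also been developed for uncertain demand [4].

Feedback laws such as Alinea [5] and its coordinated extension HERO [6] use no forecast. Schmitt, Ramesh and Lygeros [7] explain the success of local feedback by means of the *best-effort controller*, which steers each cell towards its critical density. They prove that it minimizes TTS in the monotonic CTM if the constant bounds $0\le r_k\le\bar r_k$ on the metering rates are dropped. With the bounds in place, they give two examples of suboptimality and observe a negligible gap in a case study. They conclude that prediction and coordination are unlikely to be of much use in the monotonic model, even when ramp storage is limited.

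Throughput results point in the same direction. Kelly and Williams [8] observe that priority for upstream ramps minimizes the total queue in a model without travel times or storage limits. Maximal throughput has been established for traffic-responsive policies in a vehicle-level model [9], and for adaptive predictive control of the CTM with constant demand and unbounded ramps [10]. These results do not cover a full ramp that must release cars and thereby blocks the mainline.

This work asks how much longer the ramps of a non-predictive controller must be if it is to keep up with a controller that knows the entire future. Questions of this type have been studied for packet buffers. If $m$ queues share one server, the buffers must grow by a factor of order $\log m$ [11, 12]. Kuszmaul and Westover [13] show that the backlog in a related game is of order $m$ if an adversary may vary the number of servers. Two of their ideas have counterparts below: invariants that are quadratic in the size of a set of queues, and "anchor" queues that are kept fully loaded so that neglecting them is irreversible. In our problem, the capacities are constant, the mainline is unmetered, and cars are subject to nonlinear transport and spill-back.

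The main contribution is the exact worst-case factor. Up to additive terms, $m$ times the storage always suffices (Theorem 2). On freeways whose capacity, corrected for exiting traffic, increases at every ramp, and whose meters are sufficiently fast, no smaller factor suffices, and a finite prediction horizon still requires the factor $m-1$ (Theorem 3 and Corollary 1). Below these thresholds the freeway loses capacity, so that TTS grows quadratically in time instead of linearly. We also separate the roles of the two metering bounds. Under the lower bound alone, best-effort control needs the least possible storage on such freeways when the reference ramps have equal length (Theorem 1 and Corollary 2). Under both bounds, no uniform extension of the ramps need suffice for it (Example 1).

The analysis assumes perfect model knowledge, constant split ratios, and onramps that cannot overload the mainline on their own. The additive terms depend only on the mainline and the rate bounds, but they are not optimized and exceed the storage of a typical real ramp. The results thus identify the leading dependence on storage in the worst case. They are compatible with the small gaps measured in [7].

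Section 2 states the model and two elementary lemmas. Section 3 treats best-effort control. Section 4 constructs the coordinated policy, and Section 5 proves the lower bounds. Section 6 combines these results and Section 7 concludes.

We use the following notation. For a vector $y$, we write $y_S=\sum_{k\in S}y_k$ and $y_{\le k}=y_1+\dots+y_k$. For a sequence $g$ and an interval $I=[t',t)$ of integer times, we write $g[I]=\sum_{\tau\in I}g(\tau)$, or simply $g[t',t)$. Finally, $(x)_+=\max\{x,0\}$ and $[x]_l^u=\min\{u,\max\{x,l\}\}$.

## 2 Problem formulation

We use the model of [7], with cells $0,\dots,n$. Cell $0$ receives the mainline demand $w_0(t)\ge0$ without restriction. It has no onramp and holds the queue at the entrance. The cells in a set $J\subseteq\{1,\dots,n\}$ of size $m$ have metered onramps.

A fraction $\beta_k<1$ of the outflow of cell $k$ takes the offramp. Let $\pi_k=\prod_{j<k}(1-\beta_j)$. We measure flows in cars per time step. We divide by $\pi_k$ the number of cars in cell $k$, the mainline flow entering it, and all quantities belonging to its onramp. The offramps then disappear from the equations. The cell contents $x_k$, ramp queues $q_k$, ramp demands $w_k$ and metering rates $r_k$ satisfy, for $k\ge1$,

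$$
\begin{aligned}
x_k(t+1)&=h_k(x(t))+r_k(t), & h_k(x)&=x_k+\phi_{k-1}(x)-\phi_k(x),\\
q_k(t+1)&=q_k(t)+w_k(t)-r_k(t), & x_0(t+1)&=x_0(t)-\phi_0(x(t))+w_0(t).
\end{aligned}
$$

The flows are $\phi_k(x)=\min\{d_k(x_k),s_{k+1}(x_{k+1})\}$ for $k<n$, and $\phi_n(x)=d_n(x_n)$. The system is initially empty. As in [7], ramp demands satisfy $0\le w_k(t)\le\bar r_k$. We set $\bar r_k=0$ and $q_k=0$ for $k\notin J$, and all storage vectors vanish outside $J$. The number of cars in the system and the TTS are

$$
N(t)=\sum_{k=0}^n\pi_k\big(x_k(t)+q_k(t)\big),\qquad \mathrm{TTS}=\Delta t\sum_{t=0}^TN(t).
$$

The first assumption is that of [7], written in the scaled variables. Concavity is not required.

**Assumption 1.** The functions $d_k$ and $s_k$ are $1$-Lipschitz. The demand $d_k$ is nondecreasing, vanishes at $0$, and is constant above the critical value $x_k^c$. The supply $s_k$ is nonincreasing, is constant below $x_k^c$, and vanishes at the jam value $\bar x_k>x_k^c$. The capacities $F_k=\phi_k(x^c)$ are positive.

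The asymmetric merge presupposes that released cars can always enter the mainline. The next assumption guarantees this.

**Assumption 2.** $\bar r_{\le k}\le F_k$ for $k=1,\dots,n$.

Both assumptions hold throughout. We put

$$
G_k=\min_{j\ge k}F_j,\qquad M=x_0^c+\sum_{k=1}^n\bar x_k,
$$

and note that $F_k\le x_k^c\le M$.

**Lemma 1.** *The functions $h_k(x)$ and $x_0-\phi_0(x)$ are nondecreasing in $x$. If $x_k(t+1)\le\max\{x_k^c,\ h_k(x(t))+\bar r_k\}$ for all $k\ge1$ and all $t$, then $x_k(t)\le\bar x_k$ for all $k\ge1$ and all $t$.*

*Proof.* Monotonicity in the neighboring cells is clear. On either side of $x_k^c$, only one of $d_k$ and $s_k$ varies, and it is $1$-Lipschitz. This gives monotonicity in $x_k$.

For $k\ge1$, choose $\zeta_k\in[x_k^c,\bar x_k]$ with $s_k(\zeta_k)=\bar r_{\le k-1}$. For any $\zeta_0\ge x_0^c$, Assumption 2 gives $\phi_k(\zeta)=\bar r_{\le k}$ for $k<n$ and $\phi_n(\zeta)\ge\bar r_{\le n}$. Hence $h_k(\zeta)+\bar r_k\le\zeta_k$, and $x_k(t)\le\zeta_k$ follows by induction. ∎

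A trajectory is *admissible with storage $Q$* if $0\le r_k\le\bar r_k$, $0\le q_k\le Q_k$ and $x_k\le\bar x_k$ for all $k\ge1$ and all times. It is *weakly admissible* if all these conditions hold except possibly $r_k\le\bar r_k$. Every weakly admissible trajectory satisfies

$$
\phi_i[I]+\sum_{j=i+1}^kr_j[I]\le G_k|I|+M\qquad(0\le i\le k\le n). \tag{1}
$$

To see this, choose $l\ge k$ with $F_l=G_k$ and add the conservation laws of the cells $i+1,\dots,l$.

A policy has *prediction horizon $H$* if $r(t)$ depends only on $w(0),\dots,w(t+H)$ and, possibly, on independent random numbers. It is *non-predictive* if $H=0$.

**Definition 1.** A *benchmark with storage $B$* is any trajectory that is admissible with storage $B$. It may be chosen with knowledge of the entire demand, and its variables carry a star. A policy *keeps up with storage $B$* if there is a constant $C$ such that $N(t)\le N^*(t)+C$ for every demand, every benchmark with storage $B$ for that demand, and every $t$. For a randomized policy, $N(t)$ is replaced by its expectation.

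Such a policy achieves $\mathrm{TTS}\le\mathrm{TTS}^*+C\,\Delta t\,(T+1)$. In particular, it keeps the entrance queue bounded whenever clairvoyant control with storage $B$ can do so.

**Remark 1.** Assumption 2 enters only through the second claim of Lemma 1. Without it, the bounds of Theorems 1 and 2 hold for as long as the controlled trajectory respects the jam values, and Theorem 3 holds unchanged.

Comparisons in the CTM typically lose a bounded number of cars each time the traffic pattern changes. The following maximum principle shows when these losses do not accumulate.

**Lemma 2.** *Let $e_i(t)$ be finitely many real sequences and let $\nu\ge0$. For each $i$, let some times be declared regular for $i$. Suppose that*

- *(a) $e_i(t)\le e_i(t')+\nu$ whenever $t'<t$ and all times strictly between $t'$ and $t$ are regular for $i$;*
- *(b) if $t$ is not regular for $i$, then $e_i(t)\le e_j(t)-\nu$ for some $j$.*

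*Then $\max_ie_i(t)\le\max_ie_i(t')+\nu$ for all $t'\le t$.*

*Proof.* Fix $t'$ and use induction on $t$. If all times strictly between $t'$ and $t$ are regular for $i$, apply (a). Otherwise, let $\tau$ be the last one that is not. Then $e_i(t)\le e_i(\tau)+\nu\le e_j(\tau)$ for some $j$, and the induction hypothesis applies at $\tau$. ∎

## 3 The distributed controller

With storage $Q$, the best-effort controller of [7] is

$$
r_k(t)=\Big[x_k^c-h_k(x(t))\Big]_{(q_k(t)+w_k(t)-Q_k)_+}^{\min\{\bar r_k,\ q_k(t)+w_k(t)\}}. \tag{2}
$$

We call it *uncapped* if the upper limit is replaced by $q_k(t)+w_k(t)$. Unlike the relaxed controller of [7], the uncapped controller never uses negative rates. It is weakly admissible by Lemma 1, because the lower limit in (2) is at most $w_k(t)\le\bar r_k$.

Following [7], we compare cumulative flows. Let $E_k(t)=(\phi_k^*-\phi_k)[0,t)$ and $E_{-1}=0$. Conservation of cars gives

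$$
E_k-E_{k-1}=(x_k+q_k)-(x_k^*+q_k^*). \tag{3}
$$

Since $1=\pi_0\ge\pi_1\ge\dots\ge\pi_n>0$, summation by parts shows that $N-N^*$ is a convex combination of $E_0,\dots,E_n$.

**Theorem 1.** *Suppose that $Q_k\ge B_{\le k}+\bar r_k+4(n+1)M$ for all $k\in J$. Then the uncapped best-effort controller keeps up with storage $B$, with $C=(4n+7)M$.*

*Proof.* We apply Lemma 2 to $e_k=E_k-4(k+1)M$, for $-1\le k\le n$, with $\nu=3M$. Every time is regular for $-1$. A time is regular for $k\ge0$ if $x_k\ge x_k^c$ and $q_j\le Q_j-\bar r_j$ for all $j\in J$ with $j>k$.

For (a), we show that

$$
\phi_k[I]\ge G_k|I|-M \tag{4}
$$

on every interval $I$ of times that are regular for $k$. This is clear for $k=n$. For $k<n$, put $\xi_k=x_k^c$, and for $j>k$ choose $\xi_j\in[x_j^c,\bar x_j]$ with $s_j(\xi_j)=G_k$. Let $h'$ be the map $h$ with $d_n$ replaced by $\min\{d_n,G_k\}$. It is nondecreasing and satisfies $h'\ge h$ and $h_j'(\xi)=\xi_j$ for $j>k$.

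Let $X_k=x_k$ and $X_j=\max\{x_j,\xi_j\}$ for $j>k$. At a regular time, the lower limit in (2) vanishes for all $j>k$. Hence $x_j(t+1)\le\max\{h_j(x(t)),x_j^c\}$, and therefore $X_j(t+1)\le h_j'(X(t))$. Summing over $j$ and using $\phi_k(X)\le\phi_k(x)$ gives

$$
\sum_{j>k}X_j(t+1)\le\sum_{j>k}X_j(t)+\phi_k(t)-G_k.
$$

This is a form of the entropy inequality for monotone schemes [14]. Both sums lie in $[0,M]$, so (4) follows. By (1), $\phi_k^*[I]\le G_k|I|+M$. One additional step increases $E_k$ by at most $F_k\le M$, which proves (a).

For (b), there are two cases.

(i) If $x_k<x_k^c$, then $q_k=0$ by the control law. Equation (3) gives $E_k\le E_{k-1}+M$, so $e_k\le e_{k-1}-3M$.

(ii) If $q_j>Q_j-\bar r_j$ for some ramp $j>k$, then summing (3) gives $E_j-E_k\ge q_j-B_{\le j}-M\ge(4n+3)M$. Hence $e_k\le e_j-3M$.

Since $\max_ke_k(0)=0$, Lemma 2 yields $E_k\le(4n+7)M$ for all $k$. ∎

All additive terms vanish if the capacities are ordered and congestion can be avoided.

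**Proposition 1.** *Let $F_0\le\dots\le F_n$ and $Q_k\ge B_{\le k}$ for $k\in J$. If a benchmark with storage $B$ satisfies $x_k^*\le x_k^c$ for all $k\ge1$ at all times, then so does the uncapped best-effort controller, and $N(t)\le N^*(t)$ for all $t$.*

*Proof.* First give the controller unlimited storage. Since $h_k(x^c)=x_k^c+F_{k-1}-F_k\le x_k^c$, induction gives $x_k=\min\{x_k^c,x_k+q_k\}$ for $k\ge1$. With $\hat d_k=\min\{d_k,F_k\}$, we thus have $\phi_k=\hat d_k(x_k+q_k)$ and $\phi_k^*=\hat d_k(x_k^*)$.

Let $U_k=-E_k$. By (3), $x_k+q_k-x_k^*=q_k^*+U_{k-1}-U_k$. Since $\hat d_k$ is nondecreasing and $1$-Lipschitz, $U_k(t+1)$ lies between $U_k(t)$ and $U_{k-1}(t)+q_k^*(t)$. Hence $0\le U_k\le B_{\le k}$. This gives $N\le N^*$ and $q_k\le(x_k+q_k-x_k^*)_+\le B_{\le k}$. The storage limit $Q$ therefore does not alter the trajectory. ∎

The upper bounds $\bar r_k$ change the picture.

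**Example 1 (Upper bound saturation).** Let $n=m=3$, without offramps. Take $d_0(x)=\min\{x,4\}$ and, for $k\ge1$, $d_k(x)=\min\{x,6\}$ and $s_k(x)=\min\{6,12-x\}$. Let $\bar r=(2,1,3)$ and $w_0\equiv4$. Give the controller (2) an arbitrary common storage $Q$, and put $L=\lfloor Q\rfloor$.

The ramp demand is periodic and begins with phase 4 of the following table. The clock of ramp $k$ is delayed by $k-1$ steps.

| Phase | Duration | Ramp demand | Rates chosen by (2) |
|---|---|---|---|
| 1 | $2L$ | $(2,1,0)$ and $(0,1,0)$ in turn | $(2,0,0)$ and $(0,1,0)$ in turn |
| 2 | $L$ | $(0,0,2)$ | $(0,1,1)$ |
| 3 | $50$ | $(0,0,3)$ | |
| 4 | fixed, sufficiently long | $(0,0,0)$ | |

In phase 4, no release is forced. Congestion leaves cells 3, 2 and 1 in successive steps, and the queues then empty from upstream to downstream. Phase 1 therefore starts with $q=0$ and $x_1=x_2=x_3=4$.

Until a release is forced, (2) reads $r_k=\min\{\bar r_k,\ q_k+w_k,\ 2-r_{\le k-1}\}$ on the delayed clocks. This gives the rates in the table. Thus $q_2=L$ after phase 1 and $q_3=L$ after phase 2.

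During phase 3, ramp 3 must release at least $149$ cars. At most $300$ cars leave the freeway, and the three cells hold at most $36$. Hence at most $187$ of the $200$ arriving mainline cars leave cell $0$. Since $x_0$ never decreases, it grows by at least $13$ per period, whatever the value of $Q$.

By contrast, metering at the fixed maximal rates $(1,1,2)$ avoids congestion and needs storage for only $50$ cars.

## 4 Sufficient storage conditions

We now construct a policy that respects both metering bounds. It first allocates rates as if travel times were zero, and then adapts them to the mainline dynamics. A *plan* is a sequence $y(t)$ with values in

$$
\mathcal P=\{y:\ 0\le y_k\le\bar r_k,\ \ y_{\le k}\le G_k-G_0\ \text{ for }k=1,\dots,n\}.
$$

Applying a plan directly may cause congestion, because cars released at different times meet downstream. The next lemma shows that a bounded backlog suffices to prevent this. Its proof is in Appendix A.

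**Lemma 3.** *There is a constant $K_0$, depending only on the mainline and on $\bar r$, with the following property. For every plan, one can choose rates $0\le\tilde r_k(t)\le\bar r_k$, depending only on $y(0),\dots,y(t)$, such that*

$$
0\le(y_k-\tilde r_k)[0,t)\le K_0
$$

*and such that the system*

$$
\tilde x_k(t+1)=\tilde x_k(t)+g_{k-1}(t)+\tilde r_k(t)-g_k(t),\qquad g_0=G_0,\quad g_k=d_k(\tilde x_k),\quad\tilde x_k(0)=0,
$$

*satisfies $\tilde x_k\le x_k^c$ and $g_k\le G_k$ for all $k\ge1$ at all times.*

The plan will be computed from virtual queues $p_k$, $k\in J$. Let $\nu=M+\bar r_J$. For $S\subseteq J$, define

$$
a(S)=2\nu|S|+\sum_{\{i,j\}\cap S\ne\emptyset}\big(\min\{B_i,B_j\}+2\nu\big),
$$

where the sum runs over unordered pairs of distinct ramps. The virtual queue $k$ has the limit

$$
L_k=a(\{k\})+B_k+2\nu=\sum_{j\in J}\min\{B_j,B_k\}+2(m+1)\nu.
$$

**Definition 2.** A set $S\subseteq J$ is *urgent* at $p$ if

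$$
p_A>a(S)-a(S\setminus A)-\nu\qquad\text{for all nonempty }A\subseteq S, \tag{5}
$$

$$
p_A<a(S\cup A)-a(S)+B_A+\nu\qquad\text{for all nonempty }A\subseteq J\setminus S. \tag{6}
$$

Informally, these are the sets of ramps on which the policy may be about to fall too far behind an unknown benchmark. The function $a$ is chosen so that they never compete for priority.

**Lemma 4.** *The sets that are urgent at $p$ are totally ordered by inclusion. If $S$ is urgent, then $p_k>\nu$ for $k\in S$ and $p_k<L_k-\nu$ for $k\in J\setminus S$.*

*Proof.* Suppose that $S$ and $S'$ are urgent and that $A=S\setminus S'$ and $A'=S'\setminus S$ are both nonempty. By symmetry, we may assume that the largest $B_j$ over $A\cup A'$ is attained in $A'$. Applying (5) to $S$ and (6) to $S'$, both with the set $A$, gives

$$
a(S)+a(S')-a(S\cap S')-a(S\cup S')<B_A+2\nu.
$$

The left side equals $\sum_{i\in A}\sum_{j\in A'}(\min\{B_i,B_j\}+2\nu)$, which is at least $B_A+2\nu$. This is a contradiction.

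The other claims follow from (5) and (6) with $A=\{k\}$, since adding $k$ to a set increases $a$ by at least $2\nu$ and at most $a(\{k\})$. ∎

The *coordinated policy* has internal states $p$ and $u$, both initially zero. At each time it takes three steps.

1. Order the ramps so that every urgent set is an initial segment. Starting from $y=0$, give each ramp in turn the largest rate $y_k\le p_k$ that keeps $y$ in $\mathcal P$. This is the greedy rule for polymatroids [15].
2. Compute the overflow $o_k=(p_k+w_k-y_k-L_k)_+$ and set $p_k(t+1)=p_k+w_k-y_k-o_k$.
3. Obtain $\tilde r$ from $y$ by Lemma 3. Apply $r_k=\min\{\bar r_k,\ \tilde r_k+o_k+u_k\}$ and set $u_k(t+1)=u_k+\tilde r_k+o_k-r_k$.

If all $B_k$ are equal, then (5) and (6) for singletons show that every queue in an urgent set is longer than every queue outside it. Step 1 can then simply serve the longest virtual queue first, which resembles the queue balancing in HERO [6].

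The overflow consists of the cars that may obstruct the mainline. Up to a constant, it is no larger than the entrance capacity that any benchmark leaves unused.

**Lemma 5.** *For every benchmark with storage $B$ and every interval $I$,*

$$
o_J[I]\le G_0|I|-\phi_0^*[I]+L_J+\nu.
$$

*Proof.* For $S\subseteq J$, let

$$
f(S)=\min_{0\le k\le n}\big(G_k-G_0+\bar r_{S\cap(k,n]}\big)\le\bar r_S.
$$

Inequality (1) with $i=0$, together with $r^*\le\bar r$, gives

$$
\phi_0^*[I]+r_S^*[I]\le(G_0+f(S))|I|+M. \tag{7}
$$

Suppose that $S$ is urgent. Then $o_k=0$ for $k\notin S$, by Lemma 4. Consider step 1 just after the ramps of $S$ have been treated, and let $k\ge0$ be the largest index with $y_{\le k}=G_k-G_0$. A ramp $i\in S$ with $i>k$ was not limited by a capacity constraint, since that constraint would still be tight. Nor was it limited by $p_i>\nu\ge\bar r_i$. Hence $y_i=\bar r_i$, and so $y_S\ge f(S)$.

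We apply Lemma 2 to

$$
e_S(t)=p_S(t)-q_S^*(t)-a(S)+(o_J+\phi_0^*-G_0)[0,t),
$$

where a time is regular for $S$ if $S$ is urgent. By (7), the increase of $e_S$ over an interval $I$ is

$$
(r_S^*+\phi_0^*-G_0-y_S+o_{J\setminus S})[I]\le M+(f(S)-y_S+o_{J\setminus S})[I].
$$

The last summand is nonpositive at regular times and at most $\bar r_J$ at any time. This proves (a).

If (5) fails for some $A$, then $q^*\ge0$ gives $e_S\le e_{S\setminus A}-\nu$. If (6) fails for some $A$, then $q^*\le B$ gives $e_S\le e_{S\cup A}-\nu$. This proves (b).

Finally, $e_S\le e_\emptyset+L_J$ at all times. Hence $e_\emptyset(t)\le e_\emptyset(t')+L_J+\nu$ for $t'\le t$, which is the claim. ∎

**Theorem 2.** *The coordinated policy is non-predictive, is admissible with storage*

$$
Q_k=\sum_{j\in J}\min\{B_j,B_k\}+2(m+1)\nu+2K_0\qquad(k\in J),
$$

*and keeps up with storage $B$. In particular, $Q_k\le mB_k+K$ with $K$ independent of $B$.*

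*Proof.* We first check admissibility. By construction, $0\le p_k\le L_k$, $\tilde r_k\le r_k\le\bar r_k$, and $y_k+o_k\le\max\{y_k,w_k\}\le\bar r_k$. Since $u_k(t+1)=(u_k+\tilde r_k+o_k-\bar r_k)_+$, we have

$$
0\le u_k(t)=\max_{t'\le t}\,(\tilde r_k+o_k-\bar r_k)[t',t)\le\max_{t'\le t}\,(\tilde r_k-y_k)[t',t)\le K_0.
$$

Thus $q_k(t)=p_k(t)+u_k(t)+(y_k-\tilde r_k)[0,t)$ lies in $[0,L_k+2K_0]=[0,Q_k]$. Lemma 1 gives $x_k\le\bar x_k$.

Next, compare the freeway with the system $\tilde x$ of Lemma 3. Put $\tilde x_0=x_0^c$. Then $\phi_0(\tilde x)=F_0\ge g_0$, and $\phi_k(\tilde x)=g_k$ for $k\ge1$. Let $X=\max\{x,\tilde x\}$ componentwise, and let $V=\sum_{k\ge1}(X_k-\tilde x_k)\in[0,M]$. Monotonicity and $r\ge\tilde r$ give $X_k(t+1)\le h_k(X(t))+r_k(t)$.

We always have $\phi_n(X)\ge g_n$, and $\phi_0(X)\le\phi_0(x)$ whenever $x_0\ge x_0^c$. At such times, summing over $k$ yields

$$
V(t+1)\le V(t)+\phi_0(t)-G_0+r_J(t)-\tilde r_J(t).
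$$

Moreover, $(r_J-\tilde r_J)[I]\le o_J[I]+mK_0$. On an interval $I$ throughout which $x_0\ge x_0^c$, Lemma 5 therefore gives

$$
\phi_0[I]\ge G_0|I|-o_J[I]-M-mK_0\ge\phi_0^*[I]-L_J-\nu-M-mK_0.
$$

Given $t$, let $t'\le t$ be the last time with $x_0(t')<x_0^c$. Then $x_0(t')-x_0^*(t')\le M$, and one further step adds at most $M$ to this difference. If $t'<t$, apply the preceding bound to $[t'+1,t)$. In either case,

$$
x_0(t)-x_0^*(t)\le3M+L_J+\nu+mK_0.
$$

The other cells and the ramps hold at most $M+Q_J$ cars. ∎

## 5 Necessary storage conditions

Suppose that an upstream ramp $j$ and a downstream ramp $k$ compete for the same road space. The demand does not reveal whether a benchmark is holding cars at $j$ or at $k$. If a policy holds them at $j$ and the demand there persists, the lost flow cannot be recovered. If it releases them and the demand at $j$ stops, the cars cannot be called back. We present this dilemma once for every ramp upstream of $k$.

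**Theorem 3.** *Let $J=\{1,\dots,n\}$, and suppose that $0<F_j-F_{j-1}\le\bar r_j$ and $B_j\ge K_0$ for all $j$. Fix a finite storage vector $Q$, a horizon $H<\infty$, and a ramp $k$ with $\bar r_k>F_k-F_0$. Put*

$$
\Sigma=\sum_{j\le k}\min\{B_j,B_k\}-nK_0-(n+3)M,
$$

*and assume that one of the following holds:*

- *(A) $H=0$ and $Q_k<\Sigma$;*
- *(B) $k<n$, $\ \bar r_{k+1}\ge F_{k+1}-F_0$, and $Q_k+kQ_{k+1}<\Sigma$.*

*Then there are constants $\delta>0$ and $C$, and a random ramp demand made of independent, identically distributed rounds of bounded length, such that for every constant mainline demand $w_0\le F_0$:*

- *(i) every realization has a benchmark with storage $B$ in which $x_j^*\le x_j^c$ for $j=0,\dots,n$ at all times;*
- *(ii) every policy with prediction horizon $H$ that is weakly admissible with storage $Q$ satisfies $\mathbb E\,\phi_0[0,t)\le(F_0-\delta)t+C$ for all $t$.*

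The policy in (ii) may be centralized and randomized, and it may know the distribution of the demand. For $F_0-\delta<w_0\le F_0$, its expected TTS is of order $T^2$, whereas $\mathrm{TTS}^*=O(T)$.

*Proof.* Write $\gamma_j=F_j-F_{j-1}$ and $B_j'=B_j-K_0$, and note that $G_j=F_j$. We construct the demand together with a plan $y$ whose queues $z_j(t)=(w_j-y_j)[0,t)$ stay in $[0,B_j']$.

**The demand.** For $j<l$, let $\omega^{j,l}$ be the vector with entries

$$
\omega_i^{j,l}=\begin{cases}\gamma_i& i\le j\text{ or }i>l,\\ 0& j<i<l,\\ F_l-F_j& i=l.\end{cases}
$$

It satisfies $\omega^{j,l}_{\le i}\le F_i-F_0$, with equality for $i\le j$ and for $i\ge l$.

Each round starts with $z=0$ and has a random type $\kappa\in\{0,\dots,k-1\}$. It runs through the stages $j=k-1,k-2,\dots,\max\{\kappa,1\}$, with no stage if $k=1$. Stage $j$ has three parts.

- *Fill.* Use $y=\omega^{j,k}$. Let $w=y$, except that $w_k=\min\{\bar r_k,\ y_k+B_k'-z_k\}$. Continue until $z_k=B_k'$.
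- *Probe.* For $T_j=\lfloor\min\{B_j',B_k'\}/\gamma_j\rfloor$ steps, let $w=\omega^{j,k}$. Use $y=\omega^{j,k}$ if $\kappa=j$, and $y=\omega^{j-1,k}$ if $\kappa<j$. In the second case, $z_j$ rises and $z_k$ falls by $\gamma_jT_j$.
- *Pause.* For $H$ steps, let $w=y=\omega^{j-1,k+1}$. This part is absent if $H=0$.

A round of type $0$ continues with one more fill, with $j=0$. Every round ends with a reset that lasts until $z=0$. In the reset, $w_i=y_i=\gamma_i$ for $i\le\kappa$, while $w_i=0$ and $y_i=\min\{\gamma_i,z_i\}$ for $i>\kappa$.

The hypotheses on $\bar r$ ensure that $y\in\mathcal P$, that $w_i\le\bar r_i$, and that the rounds have bounded length.

**The benchmark.** Apply the rates $\tilde r$ of Lemma 3. Then $0\le q_j^*\le z_j+K_0\le B_j$. Since $w_0\le F_0=G_0$, monotonicity gives $x^*\le\tilde x$ by induction, where $\tilde x_0=x_0^c$. This proves (i).

**The loss in one round.** For $0\le j<k$, define

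$$
D_j(t)=(F_0+y_{\le j}-\phi_j)[0,t).
$$

The sequence $D_0$ is nondecreasing. The differences $D_j-D_0=\sum_{i=1}^j(x_i+q_i-z_i)$ are bounded uniformly over all policies in (ii).

Consider one round and count time from its start. Condition on the earlier types and on the random numbers of the policy. Let $t_j$ be the time at which the probe of stage $j$ ends. All types $\kappa\le j$ produce the same demand on $[0,t_j+H)$, so the policy acts identically for all of them before time $t_j$. Hence

$$
\ell_j=F_jt_j-\phi_j[0,t_j)
$$

has the same value for all $\kappa\le j$.

Put $\eta=0$ in case (A) and $\eta=M+Q_{k+1}$ in case (B). For $j\ge1$, we bound the increase of $D_j$ over the round in three cases.

- If $\kappa>j$, then $F_0+y_{\le j}=F_j$ throughout the round, and $D_j$ does not decrease.
- If $\kappa=j$, the same identity holds outside the pause $I$ of stage $j$. If this pause is present, then (1) and $r_{k+1}[I]\ge(F_{k+1}-F_{j-1})H-Q_{k+1}$ give $\phi_j[I]\le F_{j-1}H+\eta$. Since $F_0+y_{\le j}=F_{j-1}$ on $I$, the increase over the round is at least $\ell_j-\eta$.
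- If $\kappa<j$, the increase is at least $-\Gamma$, where $\Gamma$ is $F_n$ times the maximal length of a round.

We now bound the increase of $D_0$ for $\kappa=0$. Let $I$ run from the start of the round to the end of its last fill. Put $k'=k$ in case (A) and $k'=k+1$ in case (B). Then $y_{\le k'}=F_{k'}-F_0$ on $I$, so

$$
w_{\le k'}[I]=(F_{k'}-F_0)|I|+B_k'+\sum_{j=1}^{k-1}\gamma_jT_j.
$$

For $1\le j<k$, nonnegativity of $r_j$ and conservation in cell $j$ give

$$
r_j[I]\ge r_j[0,t_j)\ge(\phi_j-\phi_{j-1})[0,t_j)-\bar x_j\ge\gamma_jt_j-\ell_j-\bar x_j=w_j[I]-\ell_j-\bar x_j.
$$

For $k\le i\le k'$, we have $r_i[I]\ge w_i[I]-Q_i$. Insert these bounds into the instance $\phi_0[I]+r_{\le k'}[I]\le F_{k'}|I|+M$ of (1). It follows that $D_0$ increases by at least $\sigma-\sum_{j=1}^{k-1}\ell_j$, where

$$
\sigma=B_k'+\sum_{j=1}^{k-1}\gamma_jT_j-Q_k-\eta-2M.
$$

Since $\gamma_jT_j\ge\min\{B_j,B_k\}-K_0-\gamma_j$ and $\sum_j\gamma_j\le M$, each of (A) and (B) implies $\sigma>(k-1)\eta$.

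**The drift.** Give type $j$ a probability $\alpha_j$ proportional to $\varepsilon^{k-1-j}$, where $0<\varepsilon<1$. Then $\Pr(\kappa<j)\le\alpha_j\varepsilon/(1-\varepsilon)$. Consider

$$
\Pi=\sum_{j=0}^{k-1}D_j/\alpha_j.
$$

In its conditional expected increase over a round, the terms $\ell_j$ cancel. This increase is therefore at least

$$
\sigma-(k-1)\eta-(k-1)\,\Gamma\,\frac{\varepsilon}{1-\varepsilon},
$$

which is positive for small $\varepsilon$ and does not depend on the policy or on $w_0$.

Now $\Pi$ differs from $D_0\sum_j1/\alpha_j$ by a bounded amount. Hence $\mathbb E D_0$ grows at least linearly in the number of rounds. Since $D_0$ is nondecreasing and the rounds have bounded length, $\mathbb ED_0(t)\ge\delta t-C$ for suitable $\delta>0$ and $C$. This proves (ii). ∎

## 6 Application

Fix a mainline and the rate bounds. Call $\lambda\ge0$ a *sufficient factor* for a class of policies if there is a constant $K$ with the following property: for every $B$, some policy in the class is admissible with storage $Q_k=\lambda B_k+K$, $k\in J$, and keeps up with storage $B$.

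**Corollary 1.** *The factor $m$ is sufficient for non-predictive policies on every freeway satisfying Assumptions 1 and 2. Suppose in addition that*

$$
J=\{1,\dots,n\},\qquad F_0<\dots<F_n,\qquad\bar r_k>F_k-F_0\ \text{ for all }k. \tag{8}
$$

*Then no factor below $m$ is sufficient for non-predictive policies. No factor below $m-1$ is sufficient for policies with a finite prediction horizon, even if the horizon may depend on $B$.*

*Proof.* The first claim is Theorem 2. For the others, apply Theorem 3 with $w_0=F_0$ and a large number $b$. If $\lambda<m$, use case (A) with $k=n$ and $B=(b,\dots,b)$. If $\lambda<m-1$, use case (B) with $k=n-1$ and $B=(b,\dots,b,K_0)$. In both cases $N^*$ is bounded and $\mathbb EN(t)\to\infty$. ∎

Condition (8) is compatible with Assumption 2 for every $n$. An example is $F_k=n(n+1)+k$ with $\bar r_k=n+1$. Increasing scaled capacities do not require a widening road. They also arise on a road of constant physical capacity with an offramp between consecutive onramps.

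The threshold has a simple form in physical units if every benchmark ramp holds the same number $\bar q$ of cars, as the metered ramps do in the case study of [7].

**Corollary 2.** *Assume (8), let $B_k=\bar q/\pi_k$ with $\bar q\ge K_0$, and put $\Lambda_k=\sum_{j=1}^k\pi_k/\pi_j$. There is a constant $K$, independent of $\bar q$, with the following two properties.*

- *If every ramp $k$ holds at least $\Lambda_k\bar q+K$ cars, the uncapped best-effort controller keeps up with storage $B$.*
- *If all ramps are finite and some ramp $k$ holds fewer than $\Lambda_k\bar q-K$ cars, no weakly admissible non-predictive policy does.*

*Proof.* The sequence $B_k$ is nondecreasing, so $\sum_{j\le k}\min\{B_j,B_k\}=B_{\le k}=\Lambda_k\bar q/\pi_k$. Apply Theorem 1 and case (A) of Theorem 3. ∎

Thus each ramp needs its own storage plus that of every upstream ramp, discounted by the share of traffic that exits in between. For a common split ratio $\beta>0$, we have $\Lambda_k=(1-(1-\beta)^k)/\beta$. For $\beta=0.1$, the seventh ramp has $\Lambda_7\approx5.2$.

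## 7 Conclusions

With finite ramps, demand prediction can increase the capacity of a freeway even without a capacity drop. Under Assumptions 1 and 2, the worst-case storage factor that compensates for it equals the number $m$ of onramps. Nonnegativity of the metering rates already forces this factor. The upper rate bounds do not increase it, but they can defeat best-effort control on ramps of any common length, whereas the coordinated policy of Section 4 respects them.

Several quantitative questions remain open. For finite prediction horizons, we have located the worst-case factor only between $m-1$ and $m$. The additive terms are large, although Proposition 1 shows that they can vanish. The capacity loss $\delta$ in Theorem 3 may be very small, and its size under measured demand is unknown.

## References

1. C. F. Daganzo. The cell transmission model: A dynamic representation of highway traffic consistent with the hydrodynamic theory. *Transportation Research Part B* 28, 1994.
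2. G. Gomes and R. Horowitz. Optimal freeway ramp metering using the asymmetric cell transmission model. *Transportation Research Part C* 14, 2006.
3. G. Como, E. Lovisari and K. Savla. Convexity and robustness of dynamic traffic assignment and freeway network control. *Transportation Research Part B* 91, 2016.
4. M. Schmitt and J. Lygeros. A convex reformulation of the robust freeway network control problem with controlled merging junctions. arXiv:1803.11163.
5. M. Papageorgiou, H. Hadj-Salem and J.-M. Blosseville. ALINEA: A local feedback control law for on-ramp metering. *Transportation Research Record* 1320, 1991.
6. I. Papamichail, M. Papageorgiou, V. Vong and J. Gaffney. Heuristic ramp-metering coordination strategy implemented at Monash Freeway, Australia. *Transportation Research Record* 2178, 2010.
7. M. Schmitt, C. Ramesh and J. Lygeros. Sufficient optimality conditions for distributed, non-predictive ramp metering in the monotonic cell transmission model. arXiv:1611.06766.
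8. F. P. Kelly and R. J. Williams. Heavy traffic on a controlled motorway. arXiv:1002.4591.
9. M. Pooladsanj, K. Savla and P. A. Ioannou. Ramp metering to maximize freeway throughput under vehicle safety constraints. arXiv:2207.02360.
10. Z. Li and K. Savla. Output-feedback adaptive model predictive control for ramp metering: a set-membership approach. arXiv:2308.05265.
11. A. Bar-Noy, A. Freund, S. Landa and J. Naor. Competitive on-line switching policies. *Algorithmica* 36, 2003.
12. R. Fleischer and H. Koga. Balanced scheduling toward loss-free packet queuing and delay fairness. *Algorithmica* 38, 2004.
13. W. Kuszmaul and A. Westover. The variable-processor cup game. arXiv:2012.00127.
14. M. G. Crandall and A. Majda. Monotone difference approximations for scalar conservation laws. *Mathematics of Computation* 34, 1980.
15. J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, 1970.

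## Appendix A: Proof of Lemma 3

Each ramp tops up the arriving flow to a target level that increases with its backlog. Let

$$
v_k=G_0+y_{\le k}\le G_k,\qquad b_k(t)=(y_k-\tilde r_k)[0,t).
$$

For two sequences, write $\psi\lesssim\chi$ if $\psi[I]-\chi[I]$ is bounded above, uniformly over intervals and plans.

We prove the following stronger statement by induction on $k$. For every finite set $\Theta\subset\mathbb R$, there is a rule for the ramps $1,\dots,k$ under which the conclusions of the lemma hold for these cells and

$$
(g_k-\theta)_+\lesssim(v_k-\theta)_+\qquad\text{for all }\theta\in\Theta. \tag{9}
$$

The case $k=0$ is trivial, since $g_0=v_0$. Note that

$$
(v_k-g_k)[0,t)=\sum_{j=1}^k\big(b_j(t)+\tilde x_j(t)\big). \tag{10}
$$

Once the conclusions of the lemma hold up to cell $k$, this quantity is bounded. Then (9) is equivalent to $(\theta-g_k)_+\lesssim(\theta-v_k)_+$, and it holds automatically for $\theta\notin(0,G_k)$.

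**The rule.** For the induction step, we may therefore take $\Theta$ to consist of levels $0=\theta_0<\dots<\theta_{i^*}=G_k$. Apply the induction hypothesis with all the levels $\theta_i$ and $\theta_i-\bar r_k$. For a constant $\lambda>\bar r_k$ to be chosen, set

$$
\iota(t)=\min\{i^*,\lfloor b_k(t)/\lambda\rfloor\},\qquad\tilde r_k(t)=\big[\theta_{\iota(t)}-g_{k-1}(t)\big]_0^{\bar r_k}.
$$

Nothing is released while $b_k<\lambda$, so $b_k\ge0$. The total inflow $c=g_{k-1}+\tilde r_k$ of cell $k$ is at most $G_k$, because $g_{k-1}\le G_{k-1}\le G_k$.

**The inflow.** Fix $i$, write $\theta=\theta_i$, and let

$$
A(t)=\big((c-\theta)_+-(v_k-\theta)_+\big)[0,t).
$$

At times with $\iota\le i$, we have

$$
(c-\theta)_+\le(g_{k-1}-\theta)_+,\qquad(v_{k-1}-\theta)_+\le(v_k-\theta)_+.
$$

By the induction hypothesis, the increase of $A$ over any interval of such times is bounded above.

At times with $\iota\ge i$, we have

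$$
(\theta-c)_+\le(\theta-\bar r_k-g_{k-1})_+,\qquad(\theta-\bar r_k-v_{k-1})_+\le(\theta-v_k)_+.
$$

The one-step increase of $A+b_k$ equals $(\theta-c)_+-(\theta-v_k)_+-(v_{k-1}-g_{k-1})$. By the induction hypothesis and (10), the increase of $A+b_k$ over any interval of such times is also bounded above.

Neither bound depends on $\lambda$. A single arbitrary step increases either quantity by at most $G_k+\bar r_k$. Hence there is a constant $\mu>\bar r_k$, independent of $\lambda$ and $i$, for which condition (a) of Lemma 2 holds with $\mu$ in place of $\nu$ and with

$$
e_1=A\quad(\text{regular if }\iota\le i),\qquad e_2=A+b_k-(i+\tfrac12)\lambda\quad(\text{regular if }\iota\ge i).
$$

Choose $\lambda=2\mu$. If $\iota>i$, then $b_k\ge(i+1)\lambda$, so $e_1\le e_2-\mu$. If $\iota<i$, then $b_k<i\lambda$, so $e_2\le e_1-\mu$. Thus condition (b) holds as well.

For $i=i^*$, we have $A\equiv0$, and Lemma 2 with $t'=0$ gives $b_k\le(i^*+1)\lambda$. This is the required bound on the backlog. For general $i$, Lemma 2 gives $A(t)\le A(t')+b_k(t')+\mu$. Therefore

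$$
(c-\theta)_+\lesssim(v_k-\theta)_+. \tag{11}
$$

**The outflow.** Choose $\xi\in[0,x_k^c]$ with $d_k(\xi)=\theta$. Since $d_k$ is nondecreasing and $1$-Lipschitz, $g_k-\theta$ lies between $0$ and $\tilde x_k-\xi$. Consequently,

$$
(\tilde x_k(t+1)-\xi)_+\le(\tilde x_k(t)-\xi)_+-(g_k(t)-\theta)_++(c(t)-\theta)_+.
$$

For $\theta=G_k$, the last term vanishes, so $\tilde x_k\le\xi\le x_k^c$ and $g_k\le G_k$ at all times. For the other levels, summation gives $(g_k-\theta)_+\lesssim(c-\theta)_+$. Together with (11), this proves (9) and completes the induction. The lemma is the case $k=n$, with $K_0$ the largest of the backlog bounds. ∎
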